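\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\rec}{\mathit{rec}}
\newcommand{\last}{\mathit{last}}
\newcommand{\parity}{\mathit{par}}
\newcommand{\dig}{\mathit{dig}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\tile}{\mathit{tile}}

\title{Reasoning about Perfect Recall in Stateless Games with a Fair Dealer:\\
Latest Appearance Records and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several agents play the same game of partial information again and again. The game has no state, each agent sees only its own cards, and the dealer obeys an assumption on which deals occur infinitely often. For every goal that is a Boolean combination of ``infinitely often $p$'', we determine whether the existence of winning perfect-recall strategies is decidable. For persistence goals (``eventually all rounds are good'') it is decidable for any number of agents: each agent only has to remember the order in which it last saw its cards. For every other satisfiable goal it is undecidable with two agents. If only unconditional or strong fairness assumptions are allowed, then Rabin goals need no memory, and every other goal is undecidable with three agents.
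\end{abstract}

\section{Introduction}

Reasoning about the strategies of several agents under partial observability is undecidable when the agents have perfect recall~\cite{PR90,DT11}. Busard, Pecheur, Qu and Raimondi~\cite{BPQR13} worked with memoryless strategies when they added fairness constraints to this setting. Their motivating example is a card game that a fair dealer deals again and again. No state survives a round of such a game, so the usual undecidability proofs, which use a state or the next operator to compare consecutive outputs, do not apply to it.

The known decidable cases do not cover it either, once several agents hold private cards. Finkbeiner and Schewe~\cite{FS05} need the agents to be ordered by their information. Berwanger and Mathew~\cite{BM17} allow incomparable information when the state is recurrently common knowledge, for winning conditions that every agent observes. Bollig et al.~\cite{BBF26} obtain decidability for two processes from assumptions on their communication. The closest work is that of Chatterjee, Henzinger, Otop and Pavlogiannis~\cite{CHOP13}. It decides a fragment of LTL without the next operator on all architectures, with safety assumptions on the environment. In this paper we treat fairness assumptions, for stateless games in which the agents do not communicate.

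To see how recall can help, consider two players who each receive $A$, $K$ or $Q$ from separate decks and then say ``keep'' or ``swap''. A round is good if their answers agree exactly when their cards are equal, and they want all but finitely many rounds to be good. The dealer eventually withdraws one of the three cards, and gives each of the other two to each player infinitely often. Memoryless players lose, since they would have to colour a triangle with two colours. With recall they win. Each player regards the card it has not seen for the longest time as withdrawn, and says ``keep'' with the higher of the other two.

This strategy uses only the order in which the player last saw its cards. That order is the \emph{latest appearance record}, which Gurevich and Harrington~\cite{GH82} showed to suffice in games of perfect information. Their argument uses one record of the whole play, which none of our agents can compute. We prove the following.

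\begin{enumerate}
\item For persistence goals, the agents' own records are as powerful as perfect recall, and the problem is decidable. This holds for any number of agents, any correlation between their cards and any assumption on the set of recurring deals (Theorem~\ref{thm:lar}).
\item With such assumptions, every other satisfiable Boolean combination of formulae $GF\,p$ is undecidable for two agents (Theorem~\ref{thm:undec}). The reduction adds just one requirement to persistence: in some circumstances, an action must become constant.
\item With the unconditional fairness constraints of~\cite{BPQR13} placed on deals, or with strong fairness constraints, memoryless strategies suffice for Rabin goals. Every other goal is undecidable for three agents and a single constraint. A conjunction of six recurrence goals is undecidable for two agents and a single constraint (Theorem~\ref{thm:uncond}).
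\end{enumerate}
The last statement shows that distributed synthesis is undecidable for specifications $GF\,f\to\bigwedge_j GF\,p_j$, where $f$ is an input and the $p_j$ are Boolean formulae over the current inputs and outputs. Without the premise, these specifications lie in the decidable fragment of~\cite{CHOP13}.

Our main tool lets the agents simulate a long play from a few deals, and then simplifies the simulation with the Graham--Rothschild theorem~\cite{GR71}. Its safe histories are a form of the locking sequences of Blum and Blum~\cite{BB75}. Zieli\'nski~\cite{Zie07} studied similar eventual specifications for failure detectors, where processes communicate. Our encoding of a grid by powers of two is inspired by Larrauri's reductions for promise constraint satisfaction~\cite{Lar25}.

Section~\ref{sec:def} defines the games. Sections~\ref{sec:lar}, \ref{sec:undec} and~\ref{sec:uncond} prove the three results, and Section~\ref{sec:concl} concludes.

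\section{Syntax and Semantics}\label{sec:def}

\paragraph{Syntax}
A \emph{goal} is a Boolean combination of formulae $GF\,p$, with $p$ in a finite set $AP$. We identify it with a family $\Phi\subseteq 2^{AP}$: the goal holds when the set of propositions that occur infinitely often belongs to $\Phi$. It is a \emph{persistence goal} if $\Phi=2^Q$ for some $Q\subseteq AP$, so that it says that eventually only propositions of $Q$ occur. It is a \emph{Rabin goal} if the union of two sets outside $\Phi$ is always outside $\Phi$. For example, $GF\,p$ and $FG\,\neg p\vee FG\,\neg q$ are Rabin goals, and $GF\,p\wedge GF\,q$ is not.

\paragraph{Models and notation}
We write $[m]$ for $\{1,\dots,m\}$. A \emph{card game} for agents $1,\dots,n$ consists of the following finite data, all sets being nonempty:
(1) sets of cards $X_0,X_1,\dots,X_n$;
(2) a set of \emph{deals} $D\subseteq X_0\times\dots\times X_n$;
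(3) a set of joint actions $A=A_1\times\dots\times A_n$;
(4) a labelling $V:D\times A\to 2^{AP}$.
In each round the dealer chooses a deal, agent $i$ sees its card in $X_i$, and every agent chooses an action. Nobody sees the card in $X_0$ or the actions of the others. We call the resulting element of $D\times A$ a \emph{round}.

A \emph{strategy} of agent $i$ is a map $\sigma_i:X_i^+\to A_i$. It is \emph{memoryless} if it depends only on the last card. A \emph{profile} consists of one strategy per agent. A \emph{history} is a finite sequence of deals, and a \emph{play} is an infinite one. Once a profile is fixed, they determine sequences of rounds and of labels.

\paragraph{Semantics}
Let $\Inf(\alpha)$ be the set of deals that occur infinitely often in a play $\alpha$. A \emph{fairness assumption} is a family $\B$ of nonempty subsets of $D$, and $\alpha$ is \emph{fair} if $\Inf(\alpha)\in\B$. An \emph{unconditional constraint} $f\subseteq D$ requires $\Inf(\alpha)$ to meet $f$. A \emph{strong constraint} $(e,f)$ requires it to meet $f$ if it meets $e$. Any conjunction of such constraints gives a family $\B$ closed under union. A profile \emph{wins} if the labels of every fair play satisfy the goal. The \emph{model checking problem} for a fixed goal $\Phi$ asks, given a card game and a fairness assumption, whether some profile wins.

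\paragraph{Tasks and records}
A \emph{task} gives, for every nonempty $B\subseteq D$, a nonempty family $\W_B$ of sets of rounds. A profile \emph{solves} it if, for every play $\alpha$, some $W\in\W_{\Inf(\alpha)}$ contains all but finitely many rounds of $\alpha$. The task is \emph{simple} if each $\W_B$ has a single member $W_B$. A persistence goal $2^Q$ under an assumption $\B$ is a simple task: $W_B$ is the set of rounds with label contained in $Q$ if $B\in\B$, and the set of all rounds otherwise.

A \emph{list} is a nonempty word without repeated letters. The \emph{record} $\rec(w)$ of a nonempty word $w$ is the list obtained by keeping only the last occurrence of each letter. For a list $O$ of deals, $\last(O)$ is its last deal and $O|_i$ is the record of agent $i$'s cards in $O$. If a history has record $O$, then agent $i$'s cards in that history have record $O|_i$.

\section{Model Checking Persistence Goals}\label{sec:lar}

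\paragraph{The algorithm}
Algorithm~\ref{alg} searches for strategies that depend only on each agent's own record.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwData{A card game and a simple task $(W_B)_B$.}
\KwResult{A solution, if there is one.}
\For{all maps $f_1,\dots,f_n$, where $f_i$ sends lists over $X_i$ to $A_i$}{
 \If{$\bigl(\last(O),(f_i(O|_i))_i\bigr)\in W_B$ for every list $O$ of deals and every set $B$ of deals forming a nonempty suffix of $O$}{
  \Return the profile $\sigma_i(v)=f_i(\rec(v))$\;}}
\Return ``no solution''\;
\caption{Solving a simple task}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:lar}
Algorithm~\ref{alg} is correct. Thus every solvable simple task has a solution in which each agent's action depends only on the record of its own cards, and model checking is decidable for persistence goals.
\end{theorem}

We first prove two lemmas. They apply to all tasks, and Section~\ref{sec:undec} uses the second one again.

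\paragraph{A Ramsey lemma}
View a word of length $m$ as a map with domain $[m]$. A surjection $\gamma:[m]\to[k]$ is \emph{rigid} if $\max\gamma^{-1}(1)<\dots<\max\gamma^{-1}(k)$. Rigid maps are closed under composition, and $\rec(v\circ\gamma)=\rec(v)$. The Graham--Rothschild theorem~\cite{GR71}, read from right to left, states the following.
\begin{quote}
For all $l\le k$ and $c$ there is $m$ such that, for every $c$-colouring of the rigid maps $[m]\to[l]$, there is a rigid $\gamma:[m]\to[k]$ for which all $\beta\circ\gamma$, with $\beta:[k]\to[l]$ rigid, have the same colour.
\end{quote}
In this section $k=\max(|D|,|X_1|,\dots,|X_n|)$. Every list of cards of an agent, and every list of deals, is then the record of a word of length $k$.

\begin{lemma}\label{lem:gr}
For every $N$ there are $m_1,\dots,m_N$ with the following property. For all maps $G_i:X_i^{m_1}\times\dots\times X_i^{m_N}\to A_i$, $i\in[n]$, there are rigid $\gamma_s:[m_s]\to[k]$ such that, for each $i$, the value $G_i(v_1\circ\gamma_1,\dots,v_N\circ\gamma_N)$ depends only on the records of $v_1,\dots,v_N\in X_i^k$.
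\end{lemma}

\begin{proof}
First take one argument, and allow any finite set of values. A word of length $m$ whose record $O$ has length $l$ equals $O\circ\beta$ for a unique rigid $\beta:[m]\to[l]$. For one pair $(i,O)$, the theorem therefore gives $\gamma$ such that $G_i(v\circ\gamma)$ is constant on the words $v$ with record $O$. Further rigid substitutions preserve this property. We apply the theorem once for each of the finitely many pairs $(i,O)$, choosing the intermediate lengths backwards from $k$.

With $N$ arguments, treat $s=N,\dots,1$ in this order. Colour a word in argument $s$ by the table of values obtained as the other arguments vary. The later arguments have length $k$ by then, so the number of colours does not depend on $m_s,\dots,m_N$. Hence $m_1,\dots,m_N$ can be chosen in advance, in this order.
\end{proof}

\paragraph{Simulating long plays}
A solution may take arbitrarily long to settle in a set $W$. The next lemma removes this delay: once a list of the deals in $B$ has been presented, the choice of $W\in\W_B$ is fixed for as long as only deals of $B$ follow.

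\begin{lemma}\label{lem:sim}
Suppose that a task is solvable, and let $q\ge1$. There are maps $F_i$ from nonempty sequences of at most $q$ lists over $X_i$ to $A_i$ with the following properties.
\begin{itemize}
\item[(a)] Replacing an entry $O$ of a sequence by $O,O$ does not change $F_i$, provided the length stays at most $q$.
\item[(b)] Let $O_1,\dots,O_s$ be lists of deals, with $s\le q$, and let $B$ be the set of deals in $O_s$. There is $W\in\W_B$ such that, for all $r$ with $s\le r\le q$ and all lists $O_{s+1},\dots,O_r$ over $B$,
\[
\bigl(\last(O_r),\,(F_i(O_1|_i,\dots,O_r|_i))_i\bigr)\in W .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix a solution $\sigma$.

\emph{Step 1: safe histories.} Call a history \emph{$B$-safe} if some $W\in\W_B$ contains all later rounds of all its continuations by deals of $B$. Appending deals of $B$ preserves $B$-safety.

Every history can be made $B$-safe by appending deals of $B$. Otherwise the dealer could repeat the following forever: deal each member of $B$ once, and then, for each $W\in\W_B$ in turn, continue within $B$ to a round outside $W$. The resulting play has $\Inf=B$ and violates the task.

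\emph{Step 2: one simulation for all inputs.} Fix $N$, and take $m_1,\dots,m_N$ from Lemma~\ref{lem:gr}. We construct index words $\pi_s\in[m_s]^+$ for $s=1,\dots,N$. Words $w_t\in D^{m_t}$ then determine histories
\[
H(w_1,\dots,w_s)=(w_1\circ\pi_1)\cdots(w_s\circ\pi_s).
\]
To construct $\pi_s$, start with the empty word and go through the finitely many tuples $(w_1,\dots,w_s)$. For the current tuple, let $B$ be the set of deals in $w_s$. Append indices to $\pi_s$ so that $H(w_1,\dots,w_s)$ becomes $B$-safe. This is possible by Step~1, since every word over $B$ is of the form $w_s\circ\pi$. The tuples already treated remain safe, since each of them only receives deals from its own $w_s$. Finally append the index $m_s$.

Let $G_i(v_1,\dots,v_N)=\sigma_i((v_1\circ\pi_1)\cdots(v_N\circ\pi_N))$, and take $\gamma_1,\dots,\gamma_N$ from Lemma~\ref{lem:gr}. We can define
\[
F'_i(\rec(v_1),\dots,\rec(v_N))=G_i(v_1\circ\gamma_1,\dots,v_N\circ\gamma_N).
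\]
For every list $O$ of deals, fix $w(O)\in D^k$ with record $O$. Given lists $O_1,\dots,O_N$, put $w_t=w(O_t)\circ\gamma_t$, which has record $O_t$. The last round of $H(w_1,\dots,w_N)$ is
\[
\bigl(\last(O_N),(F'_i(O_1|_i,\dots,O_N|_i))_i\bigr).
\]
The history $H(w_1,\dots,w_s)$ depends only on $O_1,\dots,O_s$, and it is safe for the set of deals in $O_s$ even before its last round. So the maps $F'_i$ satisfy (b) for sequences of length exactly $N$.

\emph{Step 3: repetitions.} Let $r\le q$, and choose cut points $0=t_0<t_1<\dots<t_{r-1}<t_r=N$. They stretch a sequence of $r$ lists to length $N$, by repeating its $j$th entry $t_j-t_{j-1}$ times. Colour the set $\{t_1,\dots,t_{r-1}\}$ by the table of the values of all $F'_i$ on all sequences stretched in this way. The number of colours is bounded independently of $N$. By Ramsey's theorem, if $N$ was chosen large enough, there is a $q$-element set $J\subseteq[N-1]$ on whose proper subsets the colour depends only on the size.

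Define $F_i$ by stretching with any cut points in $J$ and applying $F'_i$. A cut point between two equal entries can be deleted, which gives (a). For (b), always cut at the smallest elements of $J$. The first $t_{s-1}+1$ entries of the stretched sequence then depend only on $O_1,\dots,O_s$. The last of these entries is $O_s$, and all later entries are lists over $B$. So Step~2 provides $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lar}]
In a play with $\Inf=B$, from some time on the deals of $B$ form a suffix of the record of the history. So a profile returned by the algorithm solves the task.

Conversely, suppose that the task is solvable. Let $m$ be the length given by Lemma~\ref{lem:gr} for $N=1$, and take the maps $F_i$ of Lemma~\ref{lem:sim} for $q=m$. For $v\in X_i^m$ put
\[
G_i(v)=F_i\bigl(\rec(v_1\cdots v_m),\,\rec(v_2\cdots v_m),\,\dots,\,\rec(v_m)\bigr).
\]
For $w\in D^m$, let $G(w)$ be the joint action obtained by applying each $G_i$ to agent $i$'s cards in $w$. The task is simple, so (b) gives $(w_m,G(w))\in W_B$ whenever $B$ is the set of deals in a nonempty suffix of $w$.

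Lemma~\ref{lem:gr} gives a rigid $\gamma$ such that $f_i(\rec(v))=G_i(v\circ\gamma)$, for $v\in X_i^k$, is well defined. Let $O$ be a list of deals, choose $u\in D^k$ with record $O$, and let $w=u\circ\gamma$. Then $w$ has record $O$, so $w_m=\last(O)$, and every suffix of $O$ has the same set of deals as some suffix of $w$. Also $G(w)=(f_i(O|_i))_i$. Hence $f_1,\dots,f_n$ pass the test.
\end{proof}

\paragraph{Complexity considerations}
There are $2^{O(k\log k)}$ lists over each alphabet. If cards, deals and actions are listed explicitly and membership in $W_B$ is given by a Boolean formula, guessing the $f_i$ puts the problem in NEXPTIME.

Factorial memory is necessary for simple tasks, even for one agent that sees the whole deal. Let its actions be the orderings of $D$, and let $W_B$ require that $B$ form a suffix of the chosen ordering. Given a solution and an ordering $d_1\cdots d_l$, make the history $\{d_j,\dots,d_l\}$-safe for $j=1,\dots,l$ in turn, and then deal $d_l$. The agent must answer $d_1\cdots d_l$. So every solution uses $|D|!$ actions, and needs at least $(|D|-1)!$ memory states besides the current card.

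\section{Model Checking the Other Goals}\label{sec:undec}

\begin{theorem}\label{thm:undec}
If $\Phi\neq\emptyset$ is not a persistence goal, then model checking for $\Phi$ is undecidable, even for two agents and $D=X_0\times X_1\times X_2$.
\end{theorem}

We reduce a tiling problem to a colouring problem on the integers, then to a task, and finally to the goal $\Phi$.

\paragraph{Tilings and colourings}
A \emph{tile system} consists of a finite set $T$, relations $R_1,R_2\subseteq T^2$ and a tile $t_0$. Let $e_1=(1,0)$ and $e_2=(0,1)$. A \emph{tiling} of $\N^2$ or of $\Z_m^2$ is a map $\tau$ into $T$ with $\tau(0)=t_0$ and $(\tau(u),\tau(u+e_t))\in R_t$ for all $u$ and $t\in\{1,2\}$. It is undecidable whether $\N^2$ has a tiling~\cite{Wang61}.

Let $C=\Z_2^3\times T$. For $c\in C$ and $\varepsilon\in\Z_2$, let $c+\varepsilon$ be $c$ with $\varepsilon$ added to its first component. A \emph{colouring} of a set $I$ is a map $\Theta:I^4\to C$. We write $\parity(x)$ for the first component of $\Theta(x,x,x,x)$ and $\dig(x,y)$ for the second component of $\Theta(x,y,x,y)$. The last two components of $\Theta$ are written $\eq$ and $\tile$. A triple $(x,y,z)$ is \emph{balanced} if $\eq(x,y,y,z)=1$ and $\dig(x,y)=\dig(y,z)$. The colouring is \emph{admissible} if the following hold for all elements of $I$.
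\begin{itemize}
\item[(A1)] If $\parity(x)\ne\parity(y)$ and $\parity(z)\ne\parity(w)$, then $\eq(x,y,z,w)=1$ and $\tile(x,y,z,w)=t_0$.
\item[(A2)] If $(x,y,z)$ and $(x',y',z')$ are balanced and $\eq(x,y,x',y')=1$, then $\eq(x,z,x',z')=1$.
\item[(A3)] If $(x,y,z)$ is balanced, then
\[
(\tile(x,y,u,v),\tile(x,z,u,v))\in R_1\quad\text{and}\quad(\tile(u,v,x,y),\tile(u,v,x,z))\in R_2 .
\]
\end{itemize}
Each condition involves at most six elements, which need not be distinct. So $\Theta$ is admissible if and only if, for every $\mathbf x\in I^6$, the colouring $\iota\mapsto\Theta(\mathbf x\circ\iota)$ of $[6]$ is admissible. Here $\iota$ ranges over the maps $[4]\to[6]$.

A colouring of an interval $I\subseteq\Z$ is \emph{invariant} if $\Theta(\mathbf u+\mathbf 1)=\Theta(\mathbf u)+1$ whenever both tuples lie in $I^4$, where $\mathbf 1=(1,1,1,1)$.

\begin{lemma}\label{lem:col}
If $\N^2$ has a tiling, then $\Z$ has an invariant admissible colouring. If arbitrarily long finite intervals have such colourings, then $\N^2$ has a tiling.
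\end{lemma}

\begin{proof}
For $a\ne0$, let $\nu(a)$ be the exponent of $2$ in $a$, and put $\nu(0)=0$. Given a tiling $\tau$, define the four components of $\Theta(x,y,z,w)$ as follows:
\begin{itemize}
\item $x\bmod 2$;
\item $1$ if and only if $(y-x)/2^{\nu(y-x)}\equiv1\pmod 4$;
\item $1$ if and only if $y\ne x$, $w\ne z$ and $\nu(y-x)=\nu(w-z)$;
\item $\tau(\nu(y-x),\nu(w-z))$.
\end{itemize}
This colouring is invariant and satisfies (A1). If $(x,y,z)$ is balanced, then $y-x$ and $z-y$ are nonzero, have the same exponent, and have odd parts that agree modulo~$4$. Hence $z\neq x$ and $\nu(z-x)=\nu(y-x)+1$. This gives (A2) and (A3).

Conversely, take an invariant admissible colouring of $\{0,\dots,2^K\}$. Then $\parity$ alternates, and $\dig(x,y)$ depends only on $y-x$. We claim that $\eq(x,x+2^j,z,z+2^j)=1$ whenever the arguments are in range. For $j=0$ this is (A1). If it holds for $j$, then every triple $(x,x+2^j,x+2^{j+1})$ in range is balanced, and (A2) gives it for $j+1$. By (A1) and (A3), the map $(j,l)\mapsto\tile(0,2^j,0,2^l)$ satisfies the tiling conditions on $\{0,\dots,K\}^2$. As $K$ is arbitrary, K\"onig's lemma gives a tiling of $\N^2$.
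\end{proof}

\paragraph{The task}
A card $(b,M)$ consists of a bit and a set of \emph{markers}. Let $X_1=\Z_2\times2^{[6]}$, $X_2=\Z_2\times2^{[4]}$ and $D=X_1\times X_2$; there is no hidden card for now. Agent~1 plays an admissible colouring $a$ of $[6]$. Such colourings exist: take $\parity$ constant and $\eq=0$. Agent~2 plays a colour $c\in C$. The agents must pass the following tests.
\begin{description}
\item[Agreement $(\iota,\varepsilon)$,] for each $\iota:[4]\to[6]$ and $\varepsilon\in\Z_2$. Suppose that every recurring deal has the form $((b,M),(b+\varepsilon,\iota^{-1}(M)))$, and that each of agent~2's four markers occurs infinitely often. Then eventually $c=a(\iota)+\varepsilon$ in every round.
\item[Convergence.] If agent~2 receives markers only finitely often, then $c$ is eventually constant.
\end{description}
The premises depend only on the set $B$ of recurring deals, so the tests define a task. If $B$ satisfies the premise of convergence, then no agreement test applies, and $\W_B$ has one member for each value of $c$. Otherwise its only member is the set of rounds that satisfy all applicable agreement equations.

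\begin{lemma}\label{lem:task}
This task is solvable if and only if $\N^2$ has a tiling.
\end{lemma}

\begin{proof}
Suppose that there is a tiling, and let $\Theta$ be an invariant admissible colouring of $\Z$. Each agent keeps an integer counter, which starts at its first bit and increases by one whenever its bit changes. The counter thus has the parity of the current bit. Each marker has a register, initially $0$, into which the counter is copied whenever that marker occurs. With registers $\mathbf x\in\Z^6$, agent~1 plays $\iota\mapsto\Theta(\mathbf x\circ\iota)$. With registers $\mathbf u\in\Z^4$, agent~2 plays $\Theta(\mathbf u)$.

Convergence is immediate. Under the premise of agreement $(\iota,\varepsilon)$, the difference between the two counters is eventually a constant $\Delta\equiv\varepsilon\pmod2$. Once all four markers have occurred again, $\mathbf u=\mathbf x\circ\iota+\Delta\mathbf 1$ holds forever. Invariance gives $c=a(\iota)+\varepsilon$.

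Conversely, suppose that the task is solvable. Let $q\ge3$, and take $F_1,F_2$ from Lemma~\ref{lem:sim}. We construct an invariant admissible colouring of $I=[q-1]$, which suffices by Lemma~\ref{lem:col}. For a tuple $\mathbf x$ in $I^4$ or $I^6$ and for $t\in[q]$, let $M_t=\{j: x_j\ge t\}$ and
\[
O_t(\mathbf x)=\rec\bigl((t,M_t)(t,M_{t+1})\cdots(t,M_q)\;(t+1,M_t)(t+1,M_{t+1})\cdots(t+1,M_q)\bigr),
\]
where the first components are taken modulo $2$. Each of these lists contains all cards of the later ones. For $\mathbf u\in I^4$, define
\[
\Theta(\mathbf u)=F_2(O_1(\mathbf u),\dots,O_q(\mathbf u)).
\]

\emph{Admissibility.} Fix $\mathbf x\in I^6$ and $\iota$, and let $\mathbf u=\mathbf x\circ\iota$. Let $P_t^\varepsilon$ be the list of deals obtained by pairing each card $(b,M)$ of $O_t(\mathbf x)$ with $(b+\varepsilon,\iota^{-1}(M))$. Then
\[
P_t^\varepsilon|_1=O_t(\mathbf x),\qquad P_t^0|_2=O_t(\mathbf u),\qquad P_t^1|_2=\overline O_t(\mathbf u),
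\]
where the bar flips all bits. Since $M_1$ contains every marker, the deals of $P_1^\varepsilon$ satisfy the premise of agreement $(\iota,\varepsilon)$. Property (b) for $P_1^0,\dots,P_q^0$, with $s=1$, gives
\[
\Theta(\mathbf x\circ\iota)=F_1(O_1(\mathbf x),\dots,O_q(\mathbf x))(\iota).
\]
The values of $F_1$ are admissible colourings of $[6]$, so $\Theta$ is admissible.

\emph{Invariance.} Let $\mathbf u\in[q-2]^4$, and write $\mathbf u=\mathbf x\circ\iota$ with $\mathbf x\in[q-2]^6$. For $t<q$ we have $O_{t+1}(\mathbf u+\mathbf 1)=\overline O_t(\mathbf u)$. There is a list $P$ of deals with $P|_1=O_1(\mathbf x)$ and $P|_2=O_1(\mathbf u+\mathbf1)$: pad the shorter of these two lists by repeating its first card, and pair them. Now
\begin{align*}
\Theta(\mathbf u+\mathbf 1)
&=F_2\bigl(O_1(\mathbf u+\mathbf1),\overline O_1(\mathbf u),\dots,\overline O_{q-1}(\mathbf u)\bigr)\\
&=F_1\bigl(O_1(\mathbf x),O_1(\mathbf x),\dots,O_{q-1}(\mathbf x)\bigr)(\iota)+1\\
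&=F_1\bigl(O_1(\mathbf x),\dots,O_{q-1}(\mathbf x)\bigr)(\iota)+1\\
&=F_2\bigl(O_1(\mathbf u),\dots,O_{q-1}(\mathbf u)\bigr)+1\\
&=\Theta(\mathbf u)+1 .
\end{align*}
The second equality is (b) for $P,P_1^1,\dots,P_{q-1}^1$ with $s=2$. The third is (a). The fourth is (b) for $P_1^0,\dots,P_{q-1}^0$ with $s=1$. The fifth is (b) for $P_1^0,\dots,P_q^0$ with $s=q-1$: the list $P_{q-1}^0$ carries no marker, so agent~2 plays the same colour for $r=q-1$ and $r=q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
A sequence in $C$ is eventually constant if and only if, for each $c\in C$, it is eventually always $c$ or eventually never $c$. So the task is a finite conjunction of tests $j$ of the following form: if the set of recurring deals belongs to $\B_j$, then eventually all rounds lie in $U_j$, or eventually all rounds lie in $U'_j$.

Add a hidden card that names a test. Call a play fair if this name is eventually a constant $j$ and the set of recurring visible deals belongs to $\B_j$. The label of a round refers to the test $j$ named in that round. There are two cases.

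Suppose that $\Phi$ is closed under subsets. It is nonempty and not a persistence goal, so there are $Y,Z\in\Phi$ with $Y\cup Z\notin\Phi$. Start with the empty label, add $Y$ if the round is outside $U_j$, and add $Z$ if it is outside $U'_j$. A fair play satisfies $\Phi$ exactly when it passes its test.

Otherwise there are $Y\subset Z$ with $Y\notin\Phi$ and $Z\in\Phi$. Add a hidden flag in $\{0,1,2\}$, and let fairness also require that flags $1$ and $2$ both occur infinitely often. A round gets label $Z$ if it has flag~$1$ and lies in $U_j$, or has flag~$2$ and lies in $U'_j$. All other rounds get label $Y$. A fair play that passes its test has label $Z$ infinitely often, and satisfies $\Phi$. If a sequence of visible deals fails test $j$, the dealer can put flag $1$ on infinitely many rounds outside $U_j$, flag $2$ on infinitely many other rounds outside $U'_j$, and flag $0$ elsewhere. This play is fair and all its labels are $Y$.

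In both cases a profile wins exactly when it solves the task, and Lemma~\ref{lem:task} applies.
\end{proof}

\section{Model Checking under Unconditional and Strong Fairness}\label{sec:uncond}

The assumptions used in Section~\ref{sec:undec} are not closed under union. For those that are, the boundary lies elsewhere.

\begin{theorem}\label{thm:uncond}
\leavevmode
\begin{enumerate}
\item If $\Phi$ is a Rabin goal, $\B$ is closed under union and some profile wins, then a memoryless profile wins. So this case is decidable.
\item If $\Phi$ is not a Rabin goal, then model checking for $\Phi$ is undecidable for three agents and one unconditional constraint.
\item Model checking for $\bigwedge_{j=0}^5GF\,p_j$ is undecidable for two agents and one unconditional constraint.
\end{enumerate}
\end{theorem}

Part~1 adapts the memoryless determinacy of Rabin games (see~\cite{Zie98}). For the other parts we need a new game. In it the agents receive the coordinates of a point of a torus bit by bit, and announce the carries themselves.

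We use~\cite[Theorem~6.1.2]{BGG97}. For a Turing machine in a suitable normal form, it gives $T,R_1,R_2$ and a computable map from inputs to words $w\in T^*$ with the following property. If the input is accepted, all sufficiently large tori can be tiled with $w$ at the start of the bottom row; otherwise no torus can. Add a marked copy of each letter occurrence of $w$, force each copy but the last to have the next one on its right, and let $t_0$ be the first. It follows that one cannot decide whether some $\Z_m^2$ with $m\in\{2,4,8,\dots\}$ has a tiling.

\paragraph{Frames}
For each size $m\in\{2,4,8,\dots\}$, a \emph{frame} gives a set of $n$-tuples called \emph{cells}, each with a \emph{level} in $[L]$. It also gives a tuple $h$ that is not a cell. The $i$th entries of cells are the \emph{positions} of agent $i$, and positions of size $2$ are called \emph{roles}. The map $\rho$ reduces points of $\Z_m^2$ modulo $2$ and fixes all other symbols. We use two frames, in which $u$ ranges over $\Z_m^2$ and $e_0=0$.
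\begin{description}
\item[Frame I] has $n=3$, $L=1$ and $h=(\infty,\infty,0)$. Its cells are $(u,u+e_t,t)$ for $t\in\{0,1,2\}$, together with $(\infty,u,1)$, $(u,\infty,2)$, $(o,0,1)$ and $(o,0,2)$.
\item[Frame II] has $n=2$, $L=5$ and $h=(\infty,\infty)$. Fix a bijection $\lambda:\Z_2^2\cup\{o\}\to[5]$. For $w\in\Z_m^2\cup\{o\}$, there are cells $(w,\infty)$ and $(\infty,w)$ of level $\lambda(\rho(w))$, and a cell $(w,w)$ of level $6-\lambda(\rho(w))$. The remaining cells have level $1$. They are $(u,u+e_1)$, $(u,u+e_2)$, $(o,0)$, and $(u,o)$ for $\rho(u)=(1,1)$.
\end{description}
Reduction from size $2m$ to size $m$ sends cells to cells of the same level.

\begin{lemma}\label{lem:frame}
Both frames have the following properties, for every size.
\begin{itemize}
\item[(a)] Let $\varphi_i$ map the positions of agent $i$ to its roles. If $(\varphi_i)_i$ fixes $h$ and sends each cell to a cell of at least the same level, then $\varphi_i=\rho$ for all $i$.
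\item[(b)] Let $w$ be a position and $x$ a role of agent $i$. If, for every cell $c$ with $c_i=w$, replacing the $i$th entry of $\rho(c)$ by $x$ gives a cell, then $x=\rho(w)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Frame I.} (a) We have $\varphi_3(0)=0$, and the cells containing $\infty$ force $\varphi_3(1)=1$ and $\varphi_3(2)=2$. Hence $\varphi_1(u)=\varphi_2(u)\in\Z_2^2$ and $\varphi_2(u+e_t)=\varphi_2(u)+e_t$. The two cells containing $o$ then force $\varphi_1(o)=o$ and $\varphi_2(0)=0$.

(b) For a point $u$ use $(u,u,0)$. For a position $t$ of agent~3 use $(u,u+e_t,t)$. For $o$ use its two cells, and for $\infty$ use its cells with all four values of $\rho(u)$.

\emph{Frame II.} (a) Let $w\ne\infty$. The cells containing $\infty$ give $\varphi_i(w)\ne\infty$ and $\lambda(\varphi_i(w))\ge\lambda(\rho(w))$. This suffices if $\lambda(\rho(w))=5$. Otherwise $(w,w)$ has level at least $2$, so its image is a diagonal cell $(x,x)$ with $\lambda(x)\le\lambda(\rho(w))$. Thus $x=\rho(w)$.

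(b) In size $2$, a point is determined by its four neighbours other than $o$, and only $\infty$ is adjacent to all four points. Agent~1's role $o$ is adjacent to $o$, $\infty$ and $0$. Its only other role adjacent to $o$ and $\infty$ is $(1,1)$, which is not adjacent to $0$. For agent~2, exchange $0$ and $(1,1)$.
\end{proof}

\paragraph{The game}
Fix a frame and a tile system. Agent $i\in\{1,2\}$ receives a card $(g_i,y_i)$, where $g_i$ is a role and $y_i\in\Z_2^2\cup\{\circ\}$. It plays $(x_i,\delta_i)$, where $x_i$ is a role, its \emph{claim}, and the \emph{datum} $\delta_i$ is a tile or a \emph{carry} in $\Z_2^2$. Agent~3, if present, receives a role $g_3$ and claims a role $x_3$. The hidden card is a bit. All combinations of cards are deals, and a play is fair if the hidden bit is $1$ infinitely often.

In the following table, $t\in\{1,2\}$ and $\delta[t]$ is the $t$th coordinate of $\delta$. Claims that are not listed impose no condition.
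\[
\begin{array}{l|l|l|l}
\text{claims}&\text{tiles}&\text{carries}&\text{new bits}\\\hline
x_2=x_1\in\Z_2^2&\delta_1=\delta_2&\delta_1=\delta_2&y_2=y_1\\
x_2=x_1+e_t&(\delta_1,\delta_2)\in R_t&\delta_1[3-t]=\delta_2[3-t]&y_2=y_1+\delta_1[t]\,e_t\\
(x_1,x_2)=(o,0)&\delta_2=t_0&&y_2=0
\end{array}
\]
A joint action is \emph{legal} if $x$ is a cell of size $2$, the data are both tiles or both carries, and they satisfy the corresponding column. The pair $y$ \emph{fits} a legal action if $y=(\circ,\circ)$, or if the data are carries and $y_1,y_2\in\Z_2^2$ satisfy the last column. For $j\in[L]$, a round is
\begin{itemize}
\item \emph{$j$-quiet} if $g$ is a cell of level at least $j$, and either the action is illegal or $y$ fits it;
\item a \emph{$j$-fault} if it is $j$-quiet, and either the action is illegal or $x$ has level less than $j$;
\item a \emph{miss} if $g=h$, and either $x\ne h$, or $\delta_1$ is a carry and neither $y_i$ is $\circ$.
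\end{itemize}
Proposition $p_0$ holds unless the round is a miss. For $j\in[L]$, proposition $p_j$ holds unless the round is a $j$-fault, or is $j$-quiet with hidden bit $0$.

The dealer can set the hidden bit to $1$ exactly at the $j$-faults. So a profile wins for the goal $\bigwedge_{j=0}^LGF\,p_j$ if and only if every sequence of visible deals satisfies both of the following.
\begin{itemize}
\item[(i)] Infinitely many rounds are not misses.
\item[(ii)] For each $j$, if eventually all rounds are $j$-quiet, then there are only finitely many $j$-faults.
\end{itemize}
We ignore the hidden bit from now on.

\begin{lemma}\label{lem:torus}
Some profile satisfies (i) and (ii) if and only if $\Z_{2^k}^2$ has a tiling for some $k\ge1$.
\end{lemma}

\begin{proof}
Let $\tau$ tile $\Z_{2^k}^2$. The agents play in blocks of $k$ rounds. Each agent takes the role on its first card of the block as its initial position, and claims this role throughout the block. In round $r<k$ of the block, agent $i\in\{1,2\}$ holds a position of size $2^r$. If it is a point $u$, the agent plays the carry whose $t$th coordinate is $1$ exactly when $u[t]=2^r-1$, and then moves to $u+2^ry_i\in\Z_{2^{r+1}}^2$. At $o$ or $\infty$ it plays carry $0$ and stays there. In round $k$ it plays $\tau(u)$, or $t_0$ at $o$ and $\infty$. The exception is that an agent who receives $\circ$ repeats that round's action until the block ends.

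If the whole block consisted of misses, the claims would be $h$ and no $\circ$ would occur. The last datum would then be a tile, a contradiction. This gives (i).

If the whole block is $j$-quiet, the initial positions form a cell of level at least $j$. Whenever the positions form a cell, the action is legal, so $y$ fits it. Before round $k$ there are then two possibilities. Either both agents receive $\circ$ and repeat this legal action, or the last column of the table makes the new positions a cell of the same level, by binary addition. So the block has no $j$-fault. This gives (ii).

Conversely, suppose that no such tiling exists and that a profile $\sigma$ satisfies (ii). We construct a play that violates (i).

Call a history \emph{$j$-safe} if no continuation of it by $j$-quiet rounds contains a new $j$-fault. Every history can be made $j$-safe by appending $j$-quiet rounds, since otherwise we could build a play violating (ii). Appending $j$-quiet rounds preserves $j'$-safety for $j'\le j$. Treating $j=1,\dots,L$ in turn gives a history $H_0$ that is $j$-safe for all $j$.

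A \emph{realization} of size $m$ assigns a card sequence $v_i(w)$ to each position $w$ of each agent $i$. The sequences have a common length, and for each cell $c$ the history $v(c)=(v_i(c_i))_i$ must be $j$-safe for all $j$ up to the level of $c$. Giving each agent its view of $H_0$ at all positions yields a realization of size $2$. It suffices to show that any realization yields another one in which $v(h)$ is extended by a miss.

Let $a_i(w,y_i)$ be the action of agent $i$ on card $(\rho(w),y_i)$ after $v_i(w)$; for agent~3, omit $y_i$. By safety, these actions are legal at every cell for every $y$. For $y=(\circ,\circ)$, their claims form a cell of at least the same level.

If the claims at $h$ for $y=(\circ,\circ)$ differ from $h$, extend every $v_i(w)$ by $(\rho(w),\circ)$. The new round is quiet at the level of each cell and is a miss at $h$, as required.

Otherwise, Lemma~\ref{lem:frame}(a) shows that every $a_i(w,\circ)$ claims $\rho(w)$. Giving $\circ$ to the other agent and applying Lemma~\ref{lem:frame}(b) shows the same for every $a_i(w,y_i)$. The cells connect all positions of agents 1 and 2, so all the data are tiles or all are carries. By the first row of the table, the datum $\delta(u)$ of $a_i(u,y_i)$ at a point $u$ depends neither on $i$ nor on $y_i$. If the data were tiles, $\delta$ would be a tiling of $\Z_m^2$. So they are carries, and by the second row $\delta(u)[t]=b_t(u[t])$ for some maps $b_t:\Z_m\to\Z_2$.

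For $u\in\Z_{2m}^2$ define $\eta(u)\in\Z_2^2$ by
\[
\eta(u)[t]=\sum_{0\le l<u[t]}b_t(l\bmod m),
\]
and put $\eta(o)=\eta(\infty)=0$. Any $2m$ consecutive terms sum to $0$. Hence $\eta(0)=0$ and $\eta(u+e_t)=\eta(u)+\delta(u\bmod m)[t]\,e_t$ throughout $\Z_{2m}^2$.

To a position $w$ of size $2m$, assign $v_i(w\bmod m)$ followed by the card $(\rho(w),\eta(w))$. At every cell the new bits fit the action, so this is a realization of size $2m$. At $h$ the data are carries and no $\circ$ occurs, so the new round is a miss.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uncond}]
For part~1, suppose that no memoryless profile wins. For each memoryless profile $\mu$, choose $B_\mu\in\B$ such that $Y_\mu=\bigcup_{d\in B_\mu}V(d,\mu(d))\notin\Phi$. After any history, an arbitrary profile acts in the next round as some memoryless profile $\mu$. Let the dealer cycle through $B_\mu$ in those rounds, separately for each $\mu$. The recurring deals are then the union of the $B_\mu$ over the recurring $\mu$, so the play is fair. The recurring propositions are the union of the corresponding $Y_\mu$, which is outside $\Phi$. So no profile wins.

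Part~3 is Lemma~\ref{lem:torus} for Frame~II. For part~2, take $Y,Z\notin\Phi$ with $Y\cup Z\in\Phi$, and use Frame~I. A miss is never $1$-quiet, so every round satisfies $p_0$ or $p_1$. In the labels, replace $p_0$ by the propositions of $Y$ and $p_1$ by those of $Z$. A play then satisfies $\Phi$ exactly when it satisfied $GF\,p_0\wedge GF\,p_1$, and Lemma~\ref{lem:torus} applies.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have classified the Boolean combinations of recurrence goals for agents with perfect recall who play a stateless game against a fair dealer without communicating. Under arbitrary assumptions on the recurring deals, the satisfiable goals with a decidable problem are the persistence goals, and each agent's own record suffices for them. Under unconditional or strong fairness, and with at least three agents, the decidable goals are the Rabin goals. For these, the restriction to memoryless strategies made in~\cite{BPQR13} loses nothing.

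We have not obtained the full classification for two agents under unconditional fairness, nor the exact complexity of simple tasks. It also remains open which forms of communication preserve Theorem~\ref{thm:lar}, since its proof relies on each agent being able to replay its own cards in any order.

\end{document}
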